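\documentclass[10pt]{article}
\usepackage{paralist,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{\textbf{Scheduling Sensors without Tilings:\\
Convex Neighborhoods in Planar Lattices}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Consider sensors at the points of a lattice, each of which interferes with a
translate of a fixed finite neighborhood. Klappenecker, Lee, and Welch found
an optimal collision-free schedule when the neighborhood tiles the lattice. We
remove the tiling hypothesis for every convex neighborhood in every
two-dimensional lattice: the optimal number of time slots is the least index
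of a sublattice whose points can all send at once. No schedule, periodic or
not, guarantees every sensor a larger share of the time. The proof rests on a
discrete version of the packing theorem of Fejes T\'oth and Rogers. The
statement fails in general for nonconvex neighborhoods and in dimension three.
\end{abstract}

\section{Introduction}
Let a wireless sensor be placed at each point of a lattice $L$, and let a
broadcast from the point $x$ reach the finite set $x+N$. Two sensors may send
at the same time only if the sets that they reach are disjoint. We want to
divide the sensors into as few time slots as this rule permits.

Klappenecker, Lee, and Welch~\cite[Theorem~1]{klw} proved that the answer is
$|N|$ when translates of $N$ tile $L$. Many natural neighborhoods do not tile,
however. The $21$ points of $\Z^2$ within distance $\sqrt5$ of the origin are
an example. For such a neighborhood one can still choose a sublattice whose
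points do not collide and let its cosets take turns. The difficulty is to show
that no less regular schedule does better. The goal of this paper is to prove
this whenever $L$ is two-dimensional and $N$ consists of the lattice points of
a convex region. The region may have any size and shape, and it need not be
symmetric.

\paragraph{Related Work.}
The problem is to color $L$ so that no two points of one color differ by an
element of a given conflict set, here $N-N$. Exact answers are known for
particular shapes. McDiarmid and Reed~\cite{mr} treated Euclidean disks in the
hexagonal lattice, and Fertin, Godard, and Raspaud~\cite{fgr} treated $\ell_1$
balls in the square lattice. The closest result that we know is due to Mazel,
Stuhl, and Suhov~\cite{mss1,mss2}. As part of their study of the hard-core
model, they showed that the largest density of a subset of $\Z^2$ with a
prescribed Euclidean minimum distance is attained by a sublattice.

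Amdouni, Adjih, and Minet~\cite{aam} studied $k$-hop colorings of sensors on
$\Z^2$ with an arbitrary radio range. They computed the best coloring by the
cosets of a sublattice and asked whether it is optimal among all colorings.
They proved that it is asymptotically optimal as the range grows.

In the continuous setting, Fejes T\'oth~\cite{ft} and Rogers~\cite{rogers}
proved that no packing of translates of a planar convex body is denser than
the best lattice packing. This does not settle our problem, since that lattice
is usually not contained in $L$.

Like Chang and Wang~\cite{cw} and Mazel, Stuhl, and Suhov, we bound densities
through the areas of Delaunay triangles. In the continuous case one first
fills all holes of the packing, which eliminates triangles with a large
circumradius. We cannot do so, because a hole may contain no point of $L$.
Instead we move area between adjacent triangles; correction terms on edges
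already appear in the work of Folkman and Graham~\cite{fg}. The two new steps
are the choice of a norm adapted to the lattice (Lemma~\ref{lem:wide}) and a
rule for moving area that works in this norm (Lemma~\ref{lem:transfer}).

\paragraph{Contributions.}
Our results are as follows; the terms are defined in Section~2.
\begin{compactenum}[1)]
\item For every convex conflict set in a planar lattice, the largest density
of a set of simultaneous senders is attained by a sublattice. This extends the
density theorem of~\cite{mss1,mss2} from Euclidean disks in the square and
hexagonal lattices to all norms and all planar lattices.
\item We obtain an optimal schedule for every convex neighborhood in a planar
lattice, whether or not it tiles. The same theorem answers the question
of~\cite{aam} affirmatively for every range and every number of hops.
\item Using an algorithm from a recent preprint~\cite{ah}, one can compute
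this schedule in time polynomial in the binary length of the vertices of the
neighborhood.
\item In higher dimensions we determine the optimum for the product of a
convex planar neighborhood and an arbitrary tile, which contains Theorem~1
of~\cite{klw} as a special case. Examples show that sublattices need not be
optimal for nonconvex planar neighborhoods, or for convex neighborhoods in
dimension three.
\end{compactenum}

\section{Sublattices and Optimal Schedules}
All of our notions are invariant under invertible linear maps, so we identify
a given planar lattice $L$ with $\Z^2$. Sublattices have finite index, and
$\langle u,v\rangle$ is the sublattice with basis $u,v$. We write
$Q_n=\{1,\dots,n\}^2$. A finite set $N\subset L$ is \textit{convex} if
$N=L\cap\conv N$, and it is a \textit{neighborhood} if $0\in N$.

A \textit{conflict set} is a finite set $S\subset L$ with $0\in S=-S$. A set
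$X\subseteq L$ is \textit{$S$-free} if $x-y\notin S$ for all distinct
$x,y\in X$. We put
$$ m(S)=\min\{\,[L:\Lambda] \mid \Lambda \text{ is an $S$-free sublattice of }
L\,\}.$$
Throughout, $\rho$ is a positive integer with $S\subseteq[-\rho,\rho]^2$. The
sublattice $(\rho+1)L$ shows that $m(S)\le(\rho+1)^2$.

The sets $x+N$ and $y+N$ meet exactly when $x-y\in N-N$, so $N-N$ is the
conflict set that belongs to the neighborhood $N$. We need the following
elementary fact about the plane.

\begin{lemma}\label{lem:diff}
If $N\subset\Z^2$ is convex, then so is $N-N$.
\end{lemma}
\begin{proof}
Let $P=\conv N$, and let $c\ne0$ be a lattice point of $\conv(N-N)=P-P$. Then
$P$ has a chord that is parallel to $c$ and at least as long as $c$. The
length of a chord in this direction is a piecewise linear function of its
position, and the pieces end at lines through vertices of $P$. Hence some
longest such chord ends at a vertex $v$. One of $v\pm c$ then lies in
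$P\cap L=N$, so $c\in N-N$.
\end{proof}

The following packing bound is proved in Sections~\ref{sec:wide}
and~\ref{sec:packing}.

\begin{theorem}\label{th:packing}
Let $S$ be a convex conflict set in a planar lattice $L$. If an $S$-free set
$X$ is invariant under translation by a sublattice $\Pi$, then
$$|X/\Pi|\le \frac{[L:\Pi]}{m(S)}.$$
\end{theorem}

If $X$ is any $S$-free set, then $(X\cap Q_n)+(n+\rho)L$ is $S$-free as well.
Thus Theorem~\ref{th:packing} gives, with no assumption of periodicity,
\begin{equation}\label{eq:box}
|X\cap Q_n|\le \frac{(n+\rho)^2}{m(S)}.
\end{equation}

A \textit{schedule} is a sequence $X_1,X_2,\dots$ of subsets of $L$, where
$X_t$ is the set of sensors that may send at time $t$. It is
\textit{collision-free} if every $X_t$ is $S$-free. It is \textit{periodic
with $k$ time slots} if $X_1,\dots,X_k$ partition $L$ and $X_{t+k}=X_t$ for
all $t$. The \textit{rate} of a schedule is the share of the time that it
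guarantees to every sensor, namely
$$\inf_{x\in L}\ \liminf_{T\to\infty}\ \frac{|\{t\le T\mid x\in X_t\}|}{T}.$$
A periodic schedule with $k$ time slots has rate $1/k$.

\begin{theorem}\label{th:main}
Let $L$ be a planar lattice. Let $S=N-N$ for a convex neighborhood $N$ in $L$,
or more generally let $S$ be any convex conflict set in $L$. Then there is a
collision-free periodic schedule with $m=m(S)$ time slots. Every
collision-free schedule has rate at most $1/m$. In particular, fewer than $m$
time slots do not suffice.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:diff}, the set $S$ is convex in either case. Take an
$S$-free sublattice of index $m$ and give each of its cosets one time slot.
This schedule is collision-free.

Now consider any collision-free schedule, and let $\lambda$ be its rate.
Averaging~\eqref{eq:box} over time gives $\lambda n^2\le(n+\rho)^2/m$ for
every $n$. Hence $\lambda\le1/m$.
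\end{proof}

The points of $N$ lie in different cosets of any $(N-N)$-free sublattice, so
$m\ge|N|$, and equality produces a tiling. Conversely, if a convex $N$ tiles,
then $m=|N|$ by Theorem~\ref{th:main} and~\cite[Theorem~1]{klw}. For the
$21$-point disk in the introduction, $N-N$ consists of the lattice vectors of
length less than $5$. This case is covered by~\cite{mss1}, where the value
$m=23$ is found; it is attained by $\langle(4,3),(-1,5)\rangle$.

In the $k$-hop problem of~\cite{aam}, the conflict set is the $k$-fold sum
$S=N+\dots+N$, where $N$ is the set of lattice points in a disk of radius at
least $1$ about the origin. The polygon $P=\conv N$ can be cut into lattice
triangles of area $1/2$, so every lattice point of $kP$ is a sum of $k$ points
of $N$. Thus $S$ is convex, and by Theorem~\ref{th:main} the best sublattice
coloring is optimal among all colorings.

\section{Existence of Wide Bodies}\label{sec:wide}
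In this section $S$ is a convex conflict set that is not contained in a line.
We write $m=m(S)$ and $Z=L\setminus S$. For a convex body $K=-K$ and a vector
$c\neq0$, let
$$H_c(K)=\max_{x\in K}\det(c,x).$$
Many convex bodies have $S$ as their set of lattice points. We need one for
which $H_c$ is large for all $c\in Z$ at once.

\begin{lemma}\label{lem:wide}
For every $\mu$ with $0<\mu<m$ there is a strictly convex body $B=-B$ with
$C^2$ boundary such that
\begin{compactenum}[\bf B1.]
\item $B\cap L=S$,
\item $H_c(B)\ge\mu$ for all $c\in Z$.
\end{compactenum}
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the family of convex bodies $K=-K$ that contain $S$ and
have no point of $Z$ in their interior. It contains $\conv S$. Its members
contain a fixed disk and, by Minkowski's theorem, have area at most $4m$, so
they are uniformly bounded. The family is closed under Hausdorff limits.
Hence it has a member $K$ of largest area.

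The body $K$ is a polygon. Indeed, enclose it in a square centered at $0$, and
for each of the finitely many $z\in Z$ in this square choose a symmetric strip
that contains $K$ and does not have $z$ in its interior. The intersection of
the square and the strips belongs to $\mathcal K$ and contains $K$, so it
equals $K$. In what follows, edges include their endpoints.

\medskip\noindent\textit{Step 1: points of $Z$ on the edges.}
We establish three properties of $K$.
\begin{compactenum}[\bf E1.]
\item Each closed half of each edge contains a point of $Z$.
\item If two consecutive points of $Z$ on an edge have a point of $S$ between
them, then their distance is at most half the length of the edge.
\item If $K$ is a parallelogram and $v$ is a vertex, then one of the two edges
at $v$ contains a point of $Z$ that is strictly nearer to $v$ than the
midpoint of that edge is.
\end{compactenum}
\smallskip

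Let $E$ be an edge, and choose linear coordinates $(\xi,\eta)$ in which $E$
lies on the line $\eta=1$. Let $\psi(\xi)$ be an affine function or the
minimum of two affine functions. We claim that
\begin{equation}\label{eq:var}
\psi\ge0\text{ on }E\cap S\quad\text{and}\quad\psi\le0\text{ on }E\cap Z
\qquad\Longrightarrow\qquad\int_E\psi\,d\xi\le0.
\end{equation}
Among the edge inequalities of $K$, replace $\pm\eta\le1$ by
$\pm\eta\le1+\varepsilon\psi(\pm\xi)$. For small $\varepsilon>0$, every
lattice point off $\pm E$ remains an interior, boundary, or exterior point, as
it was before. The sign conditions take care of the lattice points on
$\pm E$. So the new polygon lies in $\mathcal K$. In these coordinates the
area has changed by $2\varepsilon\int_E\psi\,d\xi+O(\varepsilon^2)$, and
\eqref{eq:var} follows. We also note that, by convexity of $S$,
\begin{equation}\label{eq:reflect}
u\in Z\text{ and }s\in S\quad\Longrightarrow\quad 2u-s\in Z.
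\end{equation}

To prove \textbf{E1}, first take $\psi=1$ to see that $E$ meets $Z$. Let $v$
be an endpoint of $E$, let $u$ be the point of $E\cap Z$ nearest to $v$, and
suppose that $u$ lies strictly beyond the midpoint. No $s\in E\cap S$ lies
beyond $u$, since $2u-s$ would be a point of $E\cap Z$ nearer to $v$. The
affine function that is $0$ at $u$ and $1$ at $v$ now
contradicts~\eqref{eq:var}.

To prove \textbf{E2}, identify $E$ with an interval $[\alpha,\beta]$, and let
$z_-<z_+$ be the two points. By convexity all of $E\cap S$ lies between them.
If $z_+-z_->(\beta-\alpha)/2$, we can choose $\tau$ with
$2z_--\alpha<\tau<2z_+-\beta$. Then $z_-<\tau<z_+$, and
$$\psi(\xi)=\min\Big(\frac{\xi-z_-}{\tau-z_-},\ \frac{z_+-\xi}{z_+-\tau}\Big)$$
is affine on each of $[\alpha,\tau]$ and $[\tau,\beta]$ and positive at their
midpoints. This contradicts~\eqref{eq:var}.

To prove \textbf{E3}, choose coordinates with $K=[-1,1]^2$ and $v=(1,1)$. If
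the statement fails, then $(1,0)$ and $(0,1)$ lie in $Z$ by \textbf{E1}.
By~\eqref{eq:reflect}, a lattice point $(1,\eta)$ or $(\eta,1)$ of $K$ then
lies in $S$ exactly when $\eta>0$. So the parallelogram
$|\xi-\varepsilon\eta|\le1$, $|\eta-\varepsilon\xi|\le1$ belongs to
$\mathcal K$ for small $\varepsilon>0$. Its area is
$\area(K)/(1-\varepsilon^2)$, a contradiction.

\medskip\noindent\textit{Step 2: $H_c(K)\ge m$ for every $c\in Z$.}
Suppose that $H=H_c(K)<m$ for some $c\in Z$. Call $\det(c,x)$ the
\textit{height} of $x$, and measure lengths parallel to $c$ in units of $c$.
Let $\ell(y)$ be the length of the chord of $K$ at height $y$. The function
$\ell$ is even and concave on $[-H,H]$, and $\ell\le2$ because $c$ is not an
interior point of $K$. On any interval where $\ell$ is constant, both sides of
$K$ are straight.

If a lattice point $z$ has height in $(0,H]$, then $\langle c,z\rangle$ has
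index less than $m$ and is therefore not $S$-free. No nonzero integer multiple
of $c$ lies in $S$. Consequently, for every such $z$,
\begin{equation}\label{eq:hit}
\langle c,z\rangle\text{ contains a point of $S$ of positive height.}
\end{equation}
We first show that this forces the following configuration.
\begin{quote}
$(*)$\quad $K$ is a parallelogram with edges $E,E'$ at a vertex $v$. The
midpoint $u$ of $E$ is the point of $E\cap Z$ nearest to $v$. One of the
points $u\pm c$, say $s$, lies in $E'\cap S$, and the segment $[v,s]$ does not
meet $Z$.
\end{quote}

\textit{Case 1: $K$ has an edge $E$ at height $H$.} This edge contains lattice
points by \textbf{E1}. By~\eqref{eq:hit}, every lattice point on its line is
congruent modulo $c$ to a point of $E\cap S$. The set $E\cap S$ is a block of
consecutive lattice points. Let $z_-$ and $z_+$ be the lattice points
immediately before and after this block, in the direction of $c$. Since the
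block meets every class modulo $c$, it contains $z_-+c$ and $z_+-c$. Thus the
distance from $z_-$ to $z_+$ exceeds $1\ge\ell(H)/2$, and by \textbf{E2} one
of these two points is not in $E$.

The two possibilities are symmetric, so assume $z_-\notin E$. Let $v$ be the
endpoint of $E$ on the side of $z_-$. By \textbf{E1}, the point $z_+$ lies in
$E$ at distance at most $\ell(H)/2\le1$ from $v$. Since $z_+-c\in E$, we get
$v=z_+-c$ and $\ell(H)=2$. Hence $\ell$ is constant and $K$ is a
parallelogram. So $(*)$ holds with $u=z_+$ and $s=v$.

\smallskip
\textit{Case 2: $K$ has a single point $v$ at height $H$.} Let $E$ and $E'$ be
the edges at $v$, with other endpoints at heights $b$ and $b'$, where
$b\ge b'$. The boundary path from $v$ to $-v$ that begins with $E$ ends with
$-E'$, and the height strictly decreases along it. Hence $b\ge-b'$, with
equality exactly when $K$ is a parallelogram. In particular $b\ge0$. Put
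$y_0=(H+b)/2$. The function $\ell$ is affine on $[b,H]$, so
$$2y_0\ge H\qquad\text{and}\qquad\ell(y_0)=\ell(b)/2\le1.$$
If some $z\in K\cap Z$ were higher than $y_0$, it would be the only point of
$\langle c,z\rangle\cap K$ of positive height, contrary to~\eqref{eq:hit}. So
there is no such point. By \textbf{E1}, the midpoint $u$ of $E$, which has
height $y_0$, lies in $Z$. Apply~\eqref{eq:hit} to $u$ to obtain a point
$s\in S$. There are two alternatives:
\begin{compactenum}[(i)]
\item $s$ has height $2y_0$, and then $b=0$;
\item $s$ has height $y_0$, and then $s=u\pm c$ lies on $E'$ and $\ell(b)=2$.
\end{compactenum}
If $b'=b$, then the midpoint of $E'$ also has height $y_0$ and lies in $Z$ by
\textbf{E1}. This excludes (ii). So $b=b'=0$ and $K$ is a parallelogram, which
violates \textbf{E3} at $v$. Therefore $b'<b$. It follows that $b>0$ and that
(ii) holds. Now $\ell$ is constant on $[-b,b]$, so no vertex has height in
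$(-b,b)$. Thus $b'=-b$ and $K$ is a parallelogram. Again $(*)$ holds.

\smallskip
It remains to rule out $(*)$. Choose coordinates with $K=[-1,1]^2$, $v=(1,1)$,
and $u=(0,1)$, and write $s=(1,\sigma)$. By \textbf{E3} and $(*)$ there is a
point $z=(1,\zeta)\in Z$ with $0<\zeta<\sigma\le1$. The nonzero points of
$\langle u,z\rangle$ in $K$ are $\pm u$, $\pm z$, and $\pm(z-u)$. The point
$z-u$ is not in $S$, because $z$ lies between it and $s$. So
$\langle u,z\rangle$ is $S$-free. As $z-s$ is parallel to $u$, its index,
computed in the original coordinates, is
$$|\det(u,z)|=|\det(u,s)|=|\det(u,c)|\le H<m.$$
This contradicts the definition of $m$.

\medskip\noindent\textit{Step 3: smoothing.}
Let $K'$ be the convex hull of $S$ and $(\mu/m)K$. Every point of $K'$ lies in
$\conv S$ or in the interior of $K$. Hence $K'$ is disjoint from $Z$ and has
positive distance from it. By the usual approximation of convex
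bodies~\cite[Section~3.4]{schneider}, there is a symmetric strictly convex
body $B\supseteq K'$ with $C^2$ boundary that is still disjoint from $Z$. It
satisfies \textbf{B1}, and Step~2 gives \textbf{B2}.
\end{proof}

\section{Triangulations and the Packing Bound}\label{sec:packing}
We keep the assumptions of Section~\ref{sec:wide} and fix $\mu$ and $B$ as in
Lemma~\ref{lem:wide}. A \textit{disk} with center $o$ and radius $R>0$ now
means a set $o+RB$, and a \textit{circle} is the boundary of a disk. Since $B$
is smooth and strictly convex, three noncollinear points lie on exactly one
circle, and three collinear points lie on
none~\cite[Propositions~14 and~41]{msw}.

We will show that the triangles in a suitable triangulation of a periodic
$S$-free set have average area at least $\mu/2$. Triangles of small
circumradius can be treated one at a time. Statements of this kind are
familiar from the continuous theory~\cite{rogers,cw}; we include a proof.

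\begin{lemma}\label{lem:small}
A triangle whose vertices form an $S$-free subset of $L$ and lie on a circle
of radius $R\le1$ has area at least $m/2$.
\end{lemma}
\begin{proof}
The sides generate a sublattice whose index is twice the area, so it suffices
to show that this sublattice meets $B$ only in $0$. Up to sign, each of its
vectors is a nonnegative integer combination of the two sides that leave some
vertex. Move that vertex to $0$ and call the other two $p$ and $q$. By
\textbf{B1} we have $p,q\notin B$. We must show that $ip+jq\notin B$ for all
integers $i,j\ge0$ with $i+j\ge2$.

Let $o$ be the center of the circle and put $u=o/R\in\partial B$. The convex
set $u+B$ contains $0$, $p/R$, and $q/R$, so it contains $p$ and $q$. By
continuity there is a $v\in\partial B$ with $u-v\in\partial B$. Choose
coordinates with $v=(1,0)$ and $u=(1,1)$. Then all six vertices of the hexagon
$|\xi|,|\eta|,|\xi-\eta|\le1$ lie on $\partial B$. No point of $B$ can violate
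the inequalities of two adjacent sides of the hexagon, since their common
vertex would then be interior to $B$. In particular,
\begin{equation}\label{eq:hex}
(\xi,\eta)\in B\text{ and }\eta>1\quad\Longrightarrow\quad
\xi\le1\text{ and }\eta-\xi\le1,
\end{equation}
and the same holds with the coordinates interchanged.

Let $(\xi,\eta)$ be a point of $(u+B)\setminus B$. If $\eta<0$,
then~\eqref{eq:hex} applied to $(1-\xi,1-\eta)$ gives $\xi\ge0$ and
$\xi-\eta\le1$. The point would then lie in the hexagon, and hence in $B$. So
$\eta\ge0$, and likewise $\xi\ge0$. Moreover one coordinate exceeds $1$, since
$[0,1]^2\subseteq B$. A sum of two or more such points therefore has both
coordinates greater than $1$ or one coordinate greater than $2$.
By~\eqref{eq:hex}, it is not in $B$.
\end{proof}

For the other triangles, we study all circles through two given points $x$ and
$y=x+c$. As before, measure heights by $\det(c,\cdot)$ and lengths parallel to
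$c$ in units of $c$. Put $H=H_c(B)$, and let $\ell(t)$ now be the length of
the chord of $B$ at height $t$. This function is even, strictly concave, and
$C^2$ on $(-H,H)$, and it vanishes at $\pm H$. The area of $B$ is
$A=2\int_0^H\ell$.

Each disk with $x$ and $y$ on its boundary is obtained by scaling and
translating $B$ so that its chord at height $-t$ becomes $[x,y]$, for a unique
$t\in(-H,H)$. Its radius $R$ and center $o$ satisfy
\begin{equation}\label{eq:param}
R=\frac1{\ell(t)},\qquad h:=\det(c,o-x)=\frac t{\ell(t)}.
\end{equation}
The map $t\mapsto h$ is an odd increasing bijection from $(-H,H)$ onto $\R$,
and we denote this disk by $D_h$.

Two of these circles meet only in $x$ and $y$. So the caps of the disks on
either side of the directed line from $x$ to $y$ are nested. The left cap has
height $(H+t)/\ell(t)$ and the right cap has depth $(H-t)/\ell(t)$. By strict
concavity, as $h$ increases the left cap strictly grows and the right cap
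strictly shrinks. Every point off the line lies on one of the circles.

A disk is \textit{empty} for a set $X$ if its interior does not meet $X$. The
next lemma is the standard construction of a Delaunay triangulation.

\begin{lemma}\label{lem:delaunay}
Let $X\subseteq L$ be nonempty and invariant under a sublattice $\Pi$. Then
the plane has a $\Pi$-invariant triangulation with vertex set $X$ in which
every triangle is inscribed in an empty disk.
\end{lemma}
\begin{proof}
Call $\conv(X\cap D)$ a \textit{cell} if $D$ is an empty disk with at least
three points of $X$ on its boundary. Of two different such disks, neither
contains the other. Either their interiors are disjoint, or their circles meet
in two points; in the second case the nesting of caps shows that the line
through these points separates the two cells. Thus two different cells meet in
a common edge, in a common vertex, or not at all.

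Given two points of $X$ on the boundary of an empty disk $D_h$, we can
increase or decrease $h$ until the circle meets a point of $X$ on a prescribed
side. Applied to a pair that is closest in the norm of $B$, with $h=0$, this
shows that a cell exists. Applied to an edge of a cell, it gives a cell on the
other side of that edge. Empty disks have bounded radius, so the cells form a
locally finite family. Their union is a closed set with nonempty interior
whose boundary lies in the discrete set $X$; hence it is the plane. Every
point of $X$ lies in a cell and is therefore a vertex of it. Finally, cut the
cells into triangles by diagonals, in the same way on each $\Pi$-orbit.
\end{proof}

Let $\theta$ be the fraction of the area of $D_h$ occupied by the sector that
runs counterclockwise about $o$ from $x$ to $y$. Splitting this sector into a
cap and a signed triangle gives $A\theta=\int_t^H\ell+t\ell(t)/2$. Put
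\begin{equation}\label{eq:nu}
\nu=1-2\theta=\frac1A\Big(2\int_0^t\ell-t\ell(t)\Big).
\end{equation}
We regard $R$ and $\nu$ as functions of $h$ and define
$$G_c(h)=\begin{cases}h-\mu\nu&\text{if }R>1,\\ 0&\text{if }R\le1.\end{cases}$$
This function specifies how much a triangle passes on across its side $c$.
Since $c$ and $-c$ give the same function $\ell$, we have $G_{-c}=G_c$.

\begin{lemma}\label{lem:transfer}
For every $c\in Z$, the function $G_c$ is odd and nondecreasing.
\end{lemma}
\begin{proof}
The function $\nu$ is odd and $R$ is even, so $G_c$ is odd. It remains to show
that $G_c$ is nonnegative and nondecreasing for $h\ge0$.
From~\eqref{eq:param} and~\eqref{eq:nu} we obtain
$$\frac{dh}{dt}=\frac{\ell-t\ell'}{\ell^2},\qquad
\frac{d\nu}{dt}=\frac{\ell-t\ell'}A,\qquad
\frac{d^2\nu}{dt^2}=-\frac{t\ell''}A,\qquad
\frac{d\nu}{dh}=\frac{\ell^2}A.$$
Thus $\nu$ is a convex function of $t$ on $[0,H]$. It has the values $0$ and
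$1$ at the endpoints, so $\nu\le t/H$. By \textbf{B2} we have $\mu\le H$, and
therefore
$$h-\mu\nu\ \ge\ Rt-\frac{\mu t}H\ \ge\ (R-1)t\ \ge\ 0
\qquad\text{if }t\ge0\text{ and }R>1.$$
On the other hand, $\ell$ decreases for $t\ge0$, so $\nu$ is a concave
function of $h$ on $[0,\infty)$. Hence $h-\mu\nu$ is convex there, and it
vanishes at $h=0$. Such a function is nondecreasing to the right of any
positive argument at which it is nonnegative. Since $R$ increases with
$h\ge0$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:packing}]
Suppose first that $S$ lies in a line. Then $S=\{-a,\dots,a\}w$ for some
integer $a\ge0$ and some basis $w,w'$ of $L$. An $S$-free set contains at most
one of any $a+1$ consecutive lattice points in the direction $w$, and
$\langle(a+1)w,w'\rangle$ is $S$-free. So $m(S)=a+1$ and the bound holds.

In the remaining case, fix $0<\mu<m$ and $B$ as above. We may assume that $X$
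is nonempty, and we take the triangulation of Lemma~\ref{lem:delaunay}. Let
$\Delta$ be one of its triangles, with counterclockwise side vectors
$c_1,c_2,c_3\in Z$. Let $h_i$, $\theta_i$, and $\nu_i$ be the parameters of
its circumscribed disk with respect to the $i$th side. We claim that
\begin{equation}\label{eq:local}
2\area(\Delta)-\mu\ \ge\ \sum_{i=1}^3G_{c_i}(h_i).
\end{equation}
If the radius is at most $1$, then the right side is zero and
Lemma~\ref{lem:small} applies. Suppose that the radius exceeds $1$. The number
$h_i/2$ is the signed area of the triangle formed by the $i$th side and the
center, so $\sum h_i=2\area(\Delta)$. The three sectors partition the disk, so
$\sum\theta_i=1$ and $\sum\nu_i=1$. Hence~\eqref{eq:local} holds with
equality.

Now consider an edge from $x$ to $x+c$. Let $D_h$ and $D_{h'}$ be the disks
circumscribed about the triangles on its left and on its right. Then
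$h\ge h'$, since otherwise the third vertex of the left triangle would lie in
the interior of $D_{h'}$. The right triangle traverses the edge backwards, so
its parameter for this side is $-h'$. By Lemma~\ref{lem:transfer}, the two
terms that the edge contributes to the inequalities~\eqref{eq:local} add up to
$$G_c(h)+G_{-c}(-h')=G_c(h)-G_c(h')\ge0.$$

Sum~\eqref{eq:local} over the triangles modulo $\Pi$. Their total area is
$[L:\Pi]$, and adding their angles shows that there are $2|X/\Pi|$ of them.
We obtain $[L:\Pi]\ge\mu\,|X/\Pi|$. This holds for every $\mu<m$, which proves
the theorem.
\end{proof}

\section{Computation of Optimal Schedules}
By Theorem~\ref{th:main}, an optimal schedule for a convex planar neighborhood
can be found by testing all sublattices of index at most $(\rho+1)^2$. This
takes time polynomial in $\rho$. To obtain a running time polynomial in
$\log\rho$ and the number of vertices, we use two further results.

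First, call a pair $u,v$ \textit{reduced} for a norm if
$\|u\|\le\|v\|\le\|v\pm u\|$. For any norm, every planar lattice has a reduced
basis, and the norms of the vectors in a reduced basis are the two successive
minima~\cite{ks}. Second, Ari and Hildebrand~\cite{ah} show in a recent
preprint that, in fixed dimension, a rational quadratic polynomial can be
minimized exactly over the integer points of a bounded rational polyhedron in
polynomial time. Only the next proposition depends on these results.

\begin{proposition}
Let $N\subset\Z^2$ be a convex neighborhood, given by the vertices of
$\conv N$ in binary, and let $S=N-N$. Then $m(S)$ and a basis of an $S$-free
sublattice of that index can be computed in polynomial time.
\end{proposition}
\begin{proof}
The collinear case was solved explicitly in the proof of
Theorem~\ref{th:packing}. Otherwise, compute the polygon
$\conv S=\conv N-\conv N$ and take it as the unit ball of a norm. A sublattice
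with reduced basis $u,v$ is $S$-free exactly when $\|u\|>1$. The unit ball has
area at least $2$, so Minkowski's second theorem gives
$\|v\|\le2m(S)\le2(\rho+1)^2$ for an optimal sublattice. Thus we have to
minimize $|\det(u,v)|$ over the integer vectors with
$$1<\|u\|\le\|v\|\le\|v\pm u\|,\qquad\|v\|\le2(\rho+1)^2.$$
Real vectors that satisfy these conditions are never parallel.

The norm is linear on the cone over each edge of the unit ball. Fix four such
cones to contain $u$, $v$, $v+u$, and $v-u$; there are polynomially many
choices. If the edge chosen for $u$ has the equation $a\cdot x=\beta$ with
integer coefficients and $\beta>0$, write $\|u\|>1$ as $a\cdot u\ge\beta+1$.
The conditions now define a bounded rational polyhedron in $\R^4$. The
determinant does not vanish on it and so has constant sign. Hence
$|\det(u,v)|$ is a quadratic polynomial there, and the algorithm of~\cite{ah}
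applies.
\end{proof}

\section{Generalization to Higher Dimensions}
The definitions of Section~2 make sense in every dimension. Our theorem and
the tiling theorem combine into one statement. It covers, for instance,
cylindrical neighborhoods in $\Z^3$ with an arbitrary convex cross section.

\begin{theorem}\label{th:product}
Let $N_1\subset\Z^2$ be a convex neighborhood, and let $N_2\subset\Z^d$ be any
neighborhood that tiles $\Z^d$ by translations. Put $m=m(N_1-N_1)$. For the
neighborhood $N_1\times N_2$ in $\Z^{d+2}$, there is a collision-free periodic
schedule with $m|N_2|$ time slots, and every collision-free schedule has rate
at most $1/(m|N_2|)$.
\end{theorem}
\begin{proof}
Let $\Lambda$ be an $(N_1-N_1)$-free sublattice of index $m$, and let the sets
$t+N_2$ with $t\in T$ partition $\Z^d$. As in~\cite{klw}, the sets $b+T$ with
$b\in N_2$ also partition $\Z^d$, and they are $(N_2-N_2)$-free. Their
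products with the cosets of $\Lambda$ are the required time slots.

Let $X$ be a set of simultaneous senders in $Q_n\times C_n$, where
$C_n=\{1,\dots,n\}^d$. For fixed $y\in\Z^d$, consider the points
$(x_1,x_2)\in X$ with $y\in x_2+N_2$. Their first components are distinct and
form an $(N_1-N_1)$-free set. Summing~\eqref{eq:box} over $y$ gives
$$|X|\,|N_2|\le|C_n+N_2|\,\frac{(n+\rho)^2}m=(1+o(1))\frac{n^{d+2}}m.$$
The bound on the rate follows by averaging over time and letting $n$ tend to
infinity.
\end{proof}

For $N_1=\{0\}$, the network consists of copies of $\Z^d$ that do not
interact, and Theorem~\ref{th:product} reduces to~\cite[Theorem~1]{klw}.

Neither hypothesis of Theorem~\ref{th:main} can simply be omitted. The
nonconvex neighborhood $\{(0,0),(2,0)\}$ tiles $\Z^2$, so two time slots
suffice. Yet every sublattice of index at most $2$ contains $(2,0)$.

For an example in dimension three, let $e_1,e_2,e_3$ be the standard basis,
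let $w=(2,5,0)$, and put
$$N=\{0,\ e_1,\ 2e_1,\ e_3,\ e_3+w\}.$$
This set is convex, because it consists of the lattice points of two segments
in adjacent lattice planes. On the sublattice with basis $e_1,w,e_3$, the
homomorphism to $\Z/5\Z$ with values $1,1,3$ maps $N$ bijectively. So $N$
tiles this sublattice and each of its cosets, and five time slots suffice.
An $(N-N)$-free sublattice of $\Z^3$ has index at least $5$. If the index were
$5$, it would be the kernel of a homomorphism $\varphi\colon\Z^3\to\Z/5\Z$
that is injective on $N$, and we could normalize $\varphi(e_1)=1$. Then
$\varphi(e_3)$ and $\varphi(e_3+w)$ would be $3$ and $4$ in some order. This
is impossible, since $\varphi(w)=2$.

\section{Conclusions}
For a convex neighborhood in a planar lattice, the cosets of a best
sublattice form an optimal schedule, whether or not a tiling exists. The
schedule stays optimal on every finite field of sensors that contains a
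translate of $Q_n$ with $n\ge2\rho m$. Indeed, by~\eqref{eq:box}, the number
of time slots needed on $Q_n$ is at least
$$\frac{mn^2}{(n+\rho)^2}>m\Big(1-\frac{2\rho}n\Big)\ge m-1.$$
The same conclusion holds if the sensors outside this box have arbitrary
neighborhoods contained in $N$, since shrinking a neighborhood creates no
collision.

In our three-dimensional example the neighborhood is convex, but its conflict
set is not. We have not determined whether Theorem~\ref{th:packing} holds for
convex conflict sets in dimension three.

\end{document}
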